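\documentclass[12pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{teor}{Theorem}[section]
\newtheorem{prop}[teor]{Proposition}
\newtheorem{lema}[teor]{Lemma}
\theoremstyle{remark}
\newtheorem{rem}[teor]{Remark}
\newcommand{\G}{\mathcal{G}}
\newcommand{\WW}{\mathbf{W}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}

\title{Threshold and two-threshold dividend strategies for spectrally negative L\'evy processes with a positive terminal value at creeping ruin}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper studies dividend optimization with a bounded dividend rate when a terminal value $S>0$ is received if ruin occurs by creeping. The surplus is a spectrally negative L\'evy process with a Gaussian part. Its L\'evy measure, finite or infinite, has a log-convex tail. We give two constants $S_1\le S_2$, written in terms of scale functions, such that a threshold strategy is optimal if and only if $S\notin(S_1,S_2)$, and we determine exactly when $S_1<S_2$. If the L\'evy measure has a completely monotone density, we also solve the problem for $S\in(S_1,S_2)$: it is optimal to pay at the maximal rate outside one bounded interval, which is bounded away from zero, and to pay nothing inside it. Log-convexity is not enough for this last conclusion. We construct smooth log-convex L\'evy densities for which the number of no-dividend intervals tends to infinity as $S\uparrow S_2$.
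\end{abstract}

\section{Introduction}

In de Finetti's problem, an insurance company chooses its dividends so as to maximize their expected discounted sum until ruin. For a spectrally negative L\'evy surplus, fluctuation theory expresses the value of simple strategies through scale functions \cite{APP07}. A barrier strategy is optimal if the L\'evy measure has a completely monotone density \cite{L08}, a log-convex density \cite{KRS}, or just a log-convex tail \cite{LR}. When the dividend rate is bounded, the natural candidate is a threshold strategy. Its optimality was proved in \cite{KLP} for completely monotone densities.

A payment at ruin can be added to the objective. For unrestricted rates, constant and affine payments are treated in \cite{L09} and \cite{LR}. General penalties that are continuous at zero deficit are treated in \cite{APP15}, where strategies with several bands appear. For bounded rates, a constant terminal value is considered in \cite{JMPY}. Zhu \cite{Zhu} introduced a terminal value that is paid only when the deficit at ruin is exactly zero, and this is the problem studied here.

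Let $X$ be a spectrally negative L\'evy process with respect to a filtration satisfying the usual conditions. Its triplet is $(\gamma,\sigma,\Pi)$ with $\sigma>0$, and its Laplace exponent is
\[
\psi_X(\theta)=\gamma\theta+\frac{\sigma^2}{2}\theta^2-\int_{(0,\infty)}\big(1-e^{-\theta z}-\theta z1_{\{z<1\}}\big)\Pi(dz).
\]
We write $\E_x$ for the expectation given $X_0=x$, and $\lambda=\Pi(0,\infty)\in[0,\infty]$. If
\begin{equation}
\int_{(0,1)}z\,\Pi(dz)<\infty,\tag{F}\label{F}
\end{equation}
the drift of $X$ is $c=\gamma+\int_{(0,1)}z\,\Pi(dz)$. Condition \eqref{F} is assumed only where stated. The generator of $X$ is
\[
\G f(x)=\gamma f'(x)+\frac{\sigma^2}{2}f''(x)+\int_{(0,\infty)}\big[f(x-z)-f(x)+f'(x)z1_{\{z<1\}}\big]\Pi(dz).
\]

Fix a discount rate $q>0$ and a maximal dividend rate $\delta>0$. An admissible strategy $\pi\in\mathcal D$ is a progressively measurable rate $l^\pi_t\in[0,\delta]$. The controlled surplus is $U^\pi_t=X_t-\int_0^tl^\pi_s\,ds$, and payments stop at the ruin time $\tau_\pi=\inf\{t>0:U^\pi_t<0\}$. For $S>0$ and $x\ge0$, put
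\[
V^S_\pi(x)=\E_x\Big[\int_0^{\tau_\pi}e^{-qt}l^\pi_t\,dt+Se^{-q\tau_\pi}1_{\{\tau_\pi<\infty,\;U^\pi_{\tau_\pi}=0\}}\Big],
\qquad V^S(x)=\sup_{\pi\in\mathcal D}V^S_\pi(x).
\]
Both functions are zero for $x<0$. A strategy is optimal if $V^S_\pi=V^S$. The \emph{threshold strategy} $\pi_b$, $b\ge0$, pays at rate $\delta1_{\{U_t>b\}}$, and its value is denoted by $V^S_b$. The \emph{two-threshold strategy} $\pi_{a,b}$, $0<a<b$, pays at rate $\delta1_{\{U_t\notin(a,b)\}}$.

Let $\phi$ be the positive root of $\psi_X(\theta)-\delta\theta=q$. Theorem 3.1 of \cite{Zhu} states that a threshold strategy with a positive level is optimal if $\Pi$ is finite and has a completely monotone density, $\phi<2\delta/\sigma^2$, and
\begin{equation}\label{zhu}
S<\min\Big\{\frac{c}{\lambda+q},\ \frac{\delta/\phi-\sigma^2/2}{c-\delta+\phi\sigma^2/2}\Big\}.
\end{equation}
To our knowledge, this is the strongest earlier result on the problem. We improve it as follows.
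\begin{itemize}
\item For every finite or infinite $\Pi$ with a log-convex tail, Theorem \ref{T1} gives the exact set of $S>0$ for which a threshold strategy is optimal. The first bound in \eqref{zhu} is not needed. The second is sharp for positive levels when it does not exceed the first. When it does exceed the first, it can be strictly improved, and beyond the improved bound lies an interval $(S_1,S_2)$ on which every threshold strategy is suboptimal.
\item For completely monotone densities, Theorem \ref{T2} shows that a two-threshold strategy is optimal on $(S_1,S_2)$. The problem is thus solved for all $S>0$ in this class.
\item Theorem \ref{T3} shows that complete monotonicity in Theorem \ref{T2} cannot be replaced by sign and log-convexity conditions on finitely many derivatives of the density.
\end{itemize}
The lower threshold has a simple meaning. Close to zero, a claim is likely to ruin the company and cancel the terminal value. Paying dividends there makes creeping more likely.

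We do not start from a guessed strategy. We first construct a classical solution of the Hamilton--Jacobi--Bellman (HJB) equation, and then determine where its derivative exceeds one. Two earlier ideas are used. The first is to restart a renewal-type equation at a zero of the derivative and to exploit log-convexity of the kernel, as in Theorem 2 of Loeffen and Palmowski \cite{LP}. Lemma \ref{sign} is a version of that result for a state-dependent drift. The second is to count sign changes under a Laplace transform \cite{Karlin}, which was applied to bounded dividend rates in \cite[Lemma 8]{KLP}. Here the terminal value creates a second sign change, which is handled in Lemma \ref{CM}.

Section \ref{S2} collects the tools. Section \ref{S3} states the main results and verifies optimality. Section \ref{S4} gives an explicit example and Section \ref{S5} concludes. Three technical proofs are placed in the appendix.

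\section{Preliminaries on scale functions}\label{S2}

The standing assumption of the paper is
\begin{equation}
\sigma>0,\quad\text{and}\quad x\mapsto\Pi(x,\infty)\text{ is log-convex on }(0,\infty)\text{ or identically zero}.\tag{$\circledast$}\label{A}
\end{equation}
The condition on $\Pi$ holds if $\Pi$ has a log-convex density, and in particular if it has a completely monotone density. Functions on $[0,\infty)$ are extended by zero to $(-\infty,0)$. We write $*$ for convolution and $\widehat f$ for the Laplace transform, and we set
\[
\omega=\frac{\sigma^2}{2},\qquad \kappa=\frac{\delta}{\omega\phi}.
\]

Let $Y_t=X_t-\delta t$, with Laplace exponent $\psi_Y$. The $q$-scale functions $W$ of $X$ and $\WW$ of $Y$ are the continuous functions on $[0,\infty)$ with $\widehat W=1/(\psi_X-q)$ and $\widehat\WW=1/(\psi_Y-q)$ for large arguments. We use the following known facts.

\begin{lema}\label{known}
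\begin{itemize}
\item[(a)] $W\in C^2(0,\infty)$, $W(0)=0$, $W'(0+)=1/\omega$, $W'>0$, $W'(\infty)=\infty$, and $(\G-q)W=0$ on $(0,\infty)$. Moreover $W'$ is log-convex. The corresponding statements hold for $\WW$.
\item[(b)] We have
\begin{equation}\label{WW}
W'+\delta\,\WW'*W'=\WW',\qquad \int_0^\infty e^{-\phi y}W'(y)\,dy=\frac1\delta .
\end{equation}
\item[(c)] With $\tau=\inf\{t>0:Y_t<0\}$ and $x\ge0$,
\begin{gather}
C(x):=\E_x\big[e^{-q\tau}1_{\{\tau<\infty,\,Y_\tau=0\}}\big]=\omega\big(\WW'(x)-\phi\WW(x)\big),\label{C}\\
V^S_0(x)=SC(x)+\kappa\int_0^xC(y)\,dy.\label{V0}
\end{gather}
\item[(d)] For $b>0$ and $0\le x\le b$,
\begin{equation}\label{Vb}
V^S_b(x)=S\omega W'(x)+A_S(b)W(x),\qquad
A_S(b)=\frac{\int_b^\infty e^{-\phi y}(1-S\omega W''(y))\,dy}{\int_b^\infty e^{-\phi y}W'(y)\,dy}.
\end{equation}
\end{itemize}
\end{lema}

For (a) and \eqref{C} see \cite{KKR,CKS}; the log-convexity is \cite[Theorem 1.2]{LR}. Part (b) follows from the Laplace transforms. Formulas \eqref{V0} and \eqref{Vb} combine \cite[(2.4) and (3.2)]{KLP} with \eqref{C} and \cite[Theorem 7]{KL}, as in \cite{Zhu}.

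The function $K(x)=q+\Pi(x,\infty)$ is log-convex, being a sum of log-convex functions. Let $\rho\ge0$ be minus its right derivative. Since $\rho/K$ is non-increasing, for $y\le y'$ the functions
\begin{equation}\label{ratio}
x\mapsto\frac{K(x-y')}{K(x-y)}\quad\text{and}\quad x\mapsto\frac{\rho(x-y')}{K(x-y)}\quad\text{are non-increasing on }(y',\infty).
\end{equation}
Let $\mathcal B$ be the class of right-continuous functions on $\R$ that have locally bounded variation and vanish on a left half-line. By Fubini's theorem, if $f\in\mathcal B$ is constant near $x$, then
\begin{equation}\label{G1}
(\G-q)f(x)=-\int_{(-\infty,x)}K(x-y)\,df(y).
\end{equation}
Similarly, if \eqref{F} holds and $f\in\mathcal B$ is $C^2$ near $x$, then
\begin{equation}\label{G2}
(\G-q)f(x)=\omega f''(x)+cf'(x)-\int_{(-\infty,x)}K(x-y)\,df(y).
\end{equation}

The next lemma is proved in Appendix \ref{A1}.

\begin{lema}\label{reg}
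We have $0<C\le1=C(0)$, $C(\infty)=0$ and $\kappa\int_0^\infty C(y)\,dy=\delta/q$. The function $r=-C'$ is integrable near zero and belongs to $C^1(0,\infty)$. Its limit at zero is
\[
r(0+)=\frac{\widehat K(\phi)}{\omega}=\frac{c-\delta+\omega\phi}{\omega}\quad\text{if \eqref{F} holds},\qquad r(0+)=\infty\quad\text{otherwise}.
\]
Let $g\in C[0,\infty)\cap C^1(0,\infty)$, with $g$ and $g'$ bounded. Then $f=SC+C*g$ belongs to $C^2(0,\infty)$, and
\begin{equation}\label{WH}
(\G-q)f-\delta f'=\omega(g'-\phi g)\quad\text{on }(0,\infty).
\end{equation}
\end{lema}

In what follows, $\beta$ always denotes a measurable function with values in $[0,\delta]$.

\begin{lema}\label{sign}
Let $h\in C^1(\R)$ vanish on $(-\infty,x_0]$ and be $C^2$ on $[x_0,\infty)$. Put $F=(\G-q)h-\beta h'$ on $(x_0,\infty)$. Then $F(x_0+)=\omega h''(x_0+)$, and the following hold.
\begin{itemize}
\item[(i)] If $F\le0$ on $(x_0,x_1)$, then $h'\le0$ there. If $F\ge0$ on $(x_0,\infty)$, then $h'\ge0$, and either $h\equiv0$ or $h(\infty)=\infty$.
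\item[(ii)] If $h$ is bounded above and $F^+(x)/K(x-x_0)$ is non-decreasing on $(x_0,\infty)$, then $h'\le0$.
\end{itemize}
\end{lema}

\begin{proof}
The derivative $h'$ is locally Lipschitz and $h'(x_0)=0$. Hence $F$ is bounded on bounded sets, and dominated convergence gives $F(x_0+)$.

(i) Extend $F$ by zero. If $h$ has compact support, the Laplace transform of $(\G-q)h$ is $(\psi_X-q)\widehat h$, so $h=W*(F+\beta h')$. This identity extends to general $h$ by a cut-off, because $\G h(x)$ depends only on the values of $h$ on $(-\infty,x]$. Differentiation gives
\[
h'=W'*F+W'*(\beta h').
\]
This is a Volterra equation with a non-negative, locally bounded kernel, so its Neumann series gives both sign statements. If $F\ge0$ and $h\not\equiv0$, then $F>0$ on a set of positive measure, and $h\ge W*F\to\infty$.

(ii) Suppose that $x_1=\inf\{x:h'(x)>0\}$ is finite. Then $h'(x_1)=0$ and $h''(x_1+)\ge0$. Also $F>0$ on $(x_1,\infty)$. Indeed, $F(x)\le0$ forces $F\le0$ on $(x_0,x)$, and then $x\le x_1$ by (i). Put $h_1=h-h(\cdot\wedge x_1)$. By \eqref{G1}, for $x>x_1$,
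\[
F_1(x):=(\G-q)h_1(x)-\beta(x)h_1'(x)=F(x)+\int_{x_0}^{x_1}K(x-y)h'(y)\,dy .
\]
If $x_1=x_0$, then $F_1=F>0$. If $x_1>x_0$, then $F_1(x)/K(x-x_0)$ is non-decreasing by \eqref{ratio}, since $h'\le0$ on $(x_0,x_1)$; moreover $F_1(x_1+)=\omega h''(x_1+)\ge0$. So $F_1\ge0$ in both cases. As $h_1\not\equiv0$, part (i) gives $h_1(\infty)=\infty$, a contradiction.
\end{proof}

We shall often apply the lemma as follows. Suppose that $f\in\mathcal B\cap C^2(0,\infty)$ satisfies
\begin{equation}\label{lin}
(\G-q)f=\beta f'\quad\text{on }(0,\infty),
\end{equation}
and that $f'(x_0)=0$ for some $x_0>0$. By \eqref{G1}, Lemma \ref{sign} applies to $h=f-f(\cdot\wedge x_0)$ with
\begin{equation}\label{restart}
F(x)=\int_{(-\infty,x_0)}K(x-y)\,df(y),\qquad F(x_0+)=\omega f''(x_0).
\end{equation}

\begin{lema}\label{mono}
Let $f\in\mathcal B\cap C^2(0,\infty)$ vanish on $(-\infty,0)$ and satisfy \eqref{lin}. Suppose that $0<f\le f(0)$ on $[0,\infty)$ and $f(\infty)=0$. Then $f'<0$ on $(0,\infty)$. In particular, $r>0$ on $(0,\infty)$.
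\end{lema}

\begin{proof}
We claim that no $x_0>0$ satisfies $f'(x_0)=0$, $f''(x_0)\ge0$ and $f\ge f(x_0)$ on $[0,x_0]$. At such a point, integration by parts in \eqref{restart} gives
\[
\frac{F(x)}{K(x)}=f(x_0)-\int_0^{x_0}\big(f(y)-f(x_0)\big)\frac{\rho(x-y)}{K(x)}\,dy,\qquad x>x_0.
\]
This is non-decreasing by \eqref{ratio}, so $F\ge0$. Lemma \ref{sign}(i) gives $f\ge f(x_0)>0$ on $[x_0,\infty)$, which contradicts $f(\infty)=0$.

If $f(y_1)<f(y_2)$ for some $0\le y_1<y_2$, a minimizer of $f$ on $[0,y_2]$ is interior and would be such a point. Hence $f'\le0$ on $(0,\infty)$. Any zero of $f'$ would then be such a point too. The last statement is the case $f=C$, $\beta=\delta$; see \eqref{WH}.
\end{proof}

\section{Main results}\label{S3}

Define
\[
S_0=\frac{(\kappa-1)^+}{r(0+)},\qquad S_2=\sup_{x>0}\frac{(\kappa C(x)-1)^+}{r(x)}.
\]
By Lemmas \ref{reg} and \ref{mono}, $S_2<\infty$. If \eqref{F} holds and $\kappa>1$, then $S_0$ is the second bound in \eqref{zhu}. If \eqref{F} fails, set $S_1=0$. If \eqref{F} holds, set
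\begin{equation}\label{S1}
S_1=\max_{b\ge0}s(b)^+,\qquad
s(b)=\frac{\int_b^\infty e^{-\phi y}\big(1-\omega W'(y)\big)\,dy}{\int_b^\infty e^{-\phi y}\big(\omega W''(y)+cW'(y)\big)\,dy}.
\end{equation}
In this case \eqref{G2} gives $\omega W''+cW'=K*W'>0$. Thus $s$ is continuous, and it is negative for large $b$, so the maximum exists. The same identity and \eqref{WW} give
\begin{equation}\label{s0}
W''(0+)=-\frac{c}{\omega^2},\qquad s(0)=\frac{1/\phi-\omega/\delta}{\widehat K(\phi)/\delta}=\frac{\kappa-1}{r(0+)}.
\end{equation}

\subsection{Optimality conditions}

\begin{teor}\label{T1}
Under Assumption \eqref{A}, we have $0\le S_0\le S_1\le S_2<\infty$. Let $S>0$.
\begin{itemize}
\item[(i)] If $S\le S_1$ and $S<S_2$, then $A_S$ has a smallest maximizer $b^*_S$ on $(0,\infty)$, and the threshold strategy at $b^*_S$ is optimal.
\item[(ii)] If $S_1<S<S_2$, then $V^S_b(x)<V^S(x)$ for all $b\ge0$ and all $x>0$.
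\item[(iii)] If $S\ge S_2$, then the threshold strategy at level $0$ is optimal.
\end{itemize}
Moreover, $S_1<S_2$ if and only if
\begin{equation}\label{gap}
\phi<\frac{2\delta}{\sigma^2}\quad\text{and}\quad\Big(\lambda=\infty\ \text{ or }\ S_0>\frac{c}{\lambda+q}\Big).
\end{equation}
If \eqref{gap} fails, then $S_0=S_1=S_2$. If \eqref{gap} and \eqref{F} hold, then $0<S_0<S_1$.
\end{teor}

\begin{teor}\label{T2}
Suppose that $\sigma>0$ and that $\Pi$ has a completely monotone density. For every $S>0$ there is $x_S\in[0,\infty]$ such that $V^S$ is convex on $(0,x_S)$ and concave on $(x_S,\infty)$. If $S_1<S<S_2$, then
\[
\{x>0:V^{S\prime}(x)>1\}=(a^*_S,b^*_S)\quad\text{with}\quad0<a^*_S<b^*_S<\infty,
\]
and the two-threshold strategy $\pi_{a^*_S,b^*_S}$ is optimal. On $(S_1,S_2)$, the level $a^*_S$ is strictly increasing in $S$ and $b^*_S$ is strictly decreasing.
\end{teor}

\begin{teor}\label{T3}
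For every integer $n\ge0$ there are $q,\delta>0$ and a process $X$ with $\sigma>0$ and a finite L\'evy measure such that:
\begin{itemize}
\item[(i)] $\Pi$ has a $C^\infty$ density $\rho$, and $(-1)^j\rho^{(j)}$ is positive and log-convex for $0\le j\le n$;
\item[(ii)] $S_2>0$, and the number of sign changes of $V^{S\prime}-1$ on $(0,\infty)$ tends to infinity as $S\uparrow S_2$.
\end{itemize}
\end{teor}

\begin{rem}
The hypotheses of \cite[Theorem 3.1]{Zhu} imply $S<S_0$, so they fall under Theorem \ref{T1}(i). If \eqref{F} fails and $\phi<2\delta/\sigma^2$, then $S_1=0<S_2$. In that case every sufficiently small $S>0$ makes all threshold strategies suboptimal, although for completely monotone densities one of them is optimal at $S=0$ \cite{KLP}.
\end{rem}

\subsection{A criterion for selecting the thresholds}

\begin{prop}\label{HJB}
For each $S>0$ there is a bounded $f\in C[0,\infty)\cap C^2(0,\infty)$ with $f(0)=S$ and $f(\infty)=\delta/q$ such that
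\begin{equation}\label{hjb}
(\G-q)f+\delta(1-f')^+=0\quad\text{on }(0,\infty).
\end{equation}
The function $m=(f'-1)^+$ is bounded and has bounded support, and
\begin{equation}\label{rep}
f'=\kappa C-Sr+p-r*p,\qquad p(x)=\frac\delta\omega\int_x^\infty e^{-\phi(y-x)}m(y)\,dy.
\end{equation}
\end{prop}

\begin{proof}
Choose $\bar x>0$ with $\kappa C(\bar x)\le1$. For $g\in L^1(0,\bar x)$, the map $v\mapsto g-\delta\,\WW'*v^+$ is a contraction for the norm $\int_0^{\bar x}e^{-\theta x}|v(x)|\,dx$ when $\theta$ is large. Its fixed point $v[g]$ is continuous and positively homogeneous in $g$, and $v[\WW']=W'$ by \eqref{WW}. For $\alpha\ge0$ put
\[
v_\alpha=v\big[V^{S\prime}_0-1+\alpha\WW'\big],\qquad
\Delta(\alpha)=\alpha-\delta\int_0^{\bar x}e^{-\phi y}v_\alpha^+(y)\,dy .
\]
Then $\Delta$ is continuous and $\Delta(0)\le0$. By \eqref{WW},
\[
\lim_{\alpha\to\infty}\frac{\Delta(\alpha)}{\alpha}=1-\delta\int_0^{\bar x}e^{-\phi y}W'(y)\,dy>0.
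\]
Fix a zero $\alpha$ of $\Delta$. Let $m=v_\alpha^+1_{(0,\bar x)}$, define $p$ as in \eqref{rep}, and set $f=V^S_0+C*p$.

Since $\Delta(\alpha)=0$, we have $\omega p=\alpha e^{\phi\,\cdot}-\delta e^{\phi\,\cdot}*m$. By \eqref{C}, $C*e^{\phi\,\cdot}=\omega\WW$. Therefore
\begin{equation}\label{rep2}
f=V^S_0+\alpha\WW-\delta\,\WW*m,\qquad \alpha=\delta\int_0^\infty e^{-\phi y}m(y)\,dy,
\end{equation}
and so $f'-1=v_\alpha$ a.e.\ on $(0,\bar x)$. Differentiating $V^S_0+C*p$ directly gives \eqref{rep}. Hence $f'$ is continuous on $(0,\infty)$, and $f'\le\kappa C+p$ because $r,p\ge0$. In particular $f'$ is bounded above, and $f'\le1$ on $[\bar x,\infty)$. Thus $m=(f'-1)^+$ a.e.\ on $(0,\infty)$, and we use this bounded continuous version. Now \eqref{WH} with $g=\kappa+p$ gives
\[
(\G-q)f-\delta f'=-\delta-\delta(f'-1)^+,
\]
which is \eqref{hjb}. The values $f(0)$ and $f(\infty)$ follow from Lemma \ref{reg}.
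\end{proof}

We recall why feedback strategies are admissible. For a Borel set $N$, consider
\begin{equation}\label{sde}
U_t=X_t-\delta\int_0^t1_{\{U_s\notin N\}}\,ds .
\end{equation}
As $\sigma>0$, Girsanov's theorem gives weak existence and uniqueness in law. It also shows that the law of $U$ is equivalent to that of $Y$ on every bounded time interval. Two solutions driven by the same $X$ have an absolutely continuous difference, so their maximum is again a solution. All three have the same law, and hence they coincide. This is the standard argument for pathwise uniqueness \cite[Chapter IX]{RY}. The Yamada--Watanabe theorem, in the form given in \cite{Kurtz}, then provides a unique strong solution.

From now on we write
\[
u_S=V^{S\prime},\qquad N_S=\{x>0:u_S(x)>1\}.
\]

\begin{prop}\label{ver}
The function $f$ of Proposition \ref{HJB} equals $V^S$, and the strategy \eqref{sde} with $N=N_S$ is optimal. For $b\ge0$ the following are equivalent:
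\begin{itemize}
\item[(a)] $\pi_b$ is optimal;
\item[(b)] $V^S_b(x)=V^S(x)$ for some $x>0$;
\item[(c)] $u_S\ge1$ on $(0,b)$ and $u_S\le1$ on $(b,\infty)$.
\end{itemize}
\end{prop}

\begin{proof}
At $x=0$ ruin is immediate and every strategy has value $S$. Let $x>0$, $\pi\in\mathcal D$ and $U=U^\pi$. Put $T_n=n\wedge\inf\{t:U_t\notin(1/n,n)\}$ and $T=\lim T_n$. On $\{T<\infty\}$ there are two possibilities. Either $T_n=T$ for large $n$ and $U_T\le0$, or $U_{T_n}\to0$ through positive values, and then $U_T=0$ by quasi-left-continuity of $X$. In both cases $f(U_{T_n})\to S1_{\{U_T=0\}}$. Also $T=\tau_\pi$ a.s., because $U_{T+t}-U_T\le X_{T+t}-X_T$ and the right side takes negative values immediately.

Apply It\^o's formula to $e^{-qt}f(U_t)$ up to $T_n$, take expectations and use \eqref{hjb}. Bounded and monotone convergence give
\begin{equation}\label{loss}
f(x)-V^S_\pi(x)=\E_x\int_0^{\tau_\pi}e^{-qt}\Big[\delta\big(1-f'(U_t)\big)^+-l^\pi_t\big(1-f'(U_t)\big)\Big]dt .
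\end{equation}
The integrand is non-negative, and it vanishes for the strategy \eqref{sde} with $N=\{f'>1\}$. This proves the first claim. It also shows that (c) implies (a), and clearly (a) implies (b).

If (c) fails, the integrand for $\pi_b$ is strictly positive whenever $U_t$ lies in a certain open interval $I\subset(0,\infty)$. Starting from $x$, the process $Y$ hits any given $y>0$ before ruin with positive probability. This probability is at least $\WW(x)/\WW(y)$ if $y\ge x$, and at least $C(x-y)$ if $y<x$. By equivalence of laws and right-continuity, $U$ spends positive time in $I$ before ruin with positive probability. So (b) fails.
\end{proof}

\begin{prop}\label{nest}
If $0<S<S'$, then $0\le V^{S'}-V^S\le S'-S$, and $u_{S'}<u_S$ on $(0,\infty)$. Furthermore, $N_S=\emptyset$ if and only if $S\ge S_2$.
\end{prop}

\begin{proof}
Let $f=V^{S'}-V^S$. The definition of the value gives $f\le S'-S=f(0)$. The optimal strategy for $S$ leads to creeping with positive probability, by equivalence of laws. Using it for $S'$ shows that $f>0$ on $[0,\infty)$. Also $f(\infty)=0$. The function $v\mapsto(1-v)^+$ is non-increasing and $1$-Lipschitz, so subtracting the two HJB equations gives \eqref{lin} for some $\beta$. Lemma \ref{mono} yields $f'<0$.

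By definition, $S\ge S_2$ if and only if $V^{S\prime}_0=\kappa C-Sr\le1$. In that case we may take $\alpha=0$ and $m=0$ in the proof of Proposition \ref{HJB}, so $N_S=\emptyset$. Conversely, if $N_S=\emptyset$, then $p=0$ in \eqref{rep}, and $\kappa C-Sr=u_S\le1$.
\end{proof}

\subsection{Verification}

It remains to find the shape of $N_S$. By \eqref{rep}, the limit
\begin{equation}\label{u0}
u_S(0+)=\kappa-Sr(0+)+p(0)
\end{equation}
exists. It equals $-\infty$ exactly when \eqref{F} fails.

\begin{lema}\label{thr}
Assume \eqref{F}. Let $f$ be $V^S$ or $V^S_0$, and let $b\ge0$. Suppose that $f$ is $C^2$ on $[b,\infty)$, that $f'\ge1$ on $(0,b)$, and that $f'(b+)=1$ and $f''(b+)\le0$. Then $f'\le1$ on $(b,\infty)$. Consequently, if $u_S(0+)>1$, then $N_S=(0,b)$ for some $b\in(0,\infty)$.
\end{lema}

\begin{proof}
By \eqref{hjb} or \eqref{WH}, $(\G-q)f=\beta(f'-1)$ for some $\beta$. Let $\tilde f$ equal $f$ on $(-\infty,b]$ and continue linearly with slope one. Then $h=f-\tilde f$ is as in Lemma \ref{sign} with $x_0=b$, and it is bounded above. By \eqref{G2}, for $x>b$,
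\[
F(x)=-(\G-q)\tilde f(x)=SK(x)+\int_0^xK(y)\,dy+\int_0^bK(x-y)\big(f'(y)-1\big)dy-c.
\]
This function is locally Lipschitz on $(b,\infty)$, and almost everywhere
\[
\frac{F'(x)}{K(x)}=1-S\frac{\rho(x)}{K(x)}-\int_0^b\frac{\rho(x-y)}{K(x)}\big(f'(y)-1\big)dy .
\]
The right side is non-decreasing by \eqref{ratio}. So $F$ is first non-increasing and then non-decreasing. Since $F(b+)=\omega f''(b+)\le0$, the function $F^+$ is non-decreasing, and so is $F^+/K(\cdot-b)$. Lemma \ref{sign}(ii) gives $h'\le0$. For the last statement, take for $b$ the first zero of $u_S-1$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T1}]
Part (iii) follows from Propositions \ref{ver} and \ref{nest}. Under \eqref{F}, formulas \eqref{Vb} and \eqref{s0} give $V^{S\prime}_b(0+)=(A_S(b)-Sc)/\omega$. Comparing with \eqref{S1}, we see that for $b>0$,
\begin{equation}\label{key}
V^{S\prime}_b(0+)-1\quad\text{has the same sign as}\quad s(b)-S .
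\end{equation}
Since $V^S\ge V^S_b$ with equality at zero, we also have $u_S(0+)\ge V^{S\prime}_b(0+)$.

\emph{Part (i).} Suppose $0<S<S_1$, so that \eqref{F} holds. Some $b>0$ has $s(b)>S$, and therefore $u_S(0+)>1$. By Lemma \ref{thr}, $N_S$ is a non-empty interval with left endpoint zero. In particular $S<S_2$. Hence $S_1\le S_2$, and $S_0\le S_1$ follows from \eqref{s0}.

Now let $S\le S_1$ and $S<S_2$, and put $b^*=\sup N_S\in(0,\infty)$. For $0<S'<S$, the interval $N_{S'}$ contains $N_S$, so $V^{S'}(x)-x$ increases on $(0,b^*)$. Letting $S'\uparrow S$ gives $u_S\ge1$ on $(0,b^*)$. Thus $\pi_{b^*}$ is optimal by Proposition \ref{ver}. Comparing \eqref{Vb} for small $x$ shows that $b^*$ maximizes $A_S$. If some $b\in(0,b^*)$ were also a maximizer, then $V^S_b=V^S$ on $(0,b)$. This would force $u_S\le1$ on $(b,\infty)$, contrary to the definition of $b^*$.

\emph{Part (ii).} Let $S_1<S<S_2$ and suppose that $V^S_b(x)=V^S(x)$ for some $x>0$. By Proposition \ref{ver} and $N_S\ne\emptyset$, we have $b>0$, $V^S=V^S_b$ and $u_S(0+)\ge1$. Then \eqref{F} holds by \eqref{u0}, and \eqref{key} gives $S\le s(b)\le S_1$, a contradiction.

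\emph{The criterion \eqref{gap}.} Its first condition says that $\kappa>1$, which is equivalent to $S_2>0$. This settles the case $\kappa\le1$ and the case where \eqref{F} fails. Assume $\kappa>1$ and \eqref{F}, so that $S_0>0$. Let $f=V^{S_0}_0$. Then $f'(0+)=1$ and $(\G-q)f=\delta(f'-1)$, so \eqref{G2} gives
\[
\omega f''(0+)=S_0(\lambda+q)-c\in(-\infty,\infty].
\]
If this is non-positive, Lemma \ref{thr} with $b=0$ gives $f'\le1$. Hence $S_2\le S_0$, and the three constants coincide.

If it is positive, then $f'>1$ near zero, so $S_0<S_2$. For $S=S_0$ we then have $N_S\ne\emptyset$, and \eqref{u0} gives $u_S(0+)=1+p(0)>1$. By Lemma \ref{thr}, $V^S=V^S_b$ for some $b>0$, and \eqref{key} gives $S_1\ge s(b)>S_0$. In particular, $s$ attains its maximum at a positive point. For $S=S_1$, \eqref{key} therefore gives
\[
u_S(0+)\ge1>\kappa-S_1r(0+)=V^{S\prime}_0(0+).
\]
So $\pi_0$ is not optimal at $S_1$, and $S_1<S_2$ by (iii).
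\end{proof}

Complete monotonicity enters through the next lemma, which is proved in Appendix \ref{A2}.

\begin{lema}\label{CM}
Let $K$ be completely monotone, and let $\zeta$ be a finite signed measure on a bounded interval $[y_0,x_0)$. Suppose that, for some $y_1\le y_2$ in this interval, $\zeta\le0$ on $(y_1,y_2)$ and $\zeta\ge0$ outside $[y_1,y_2]$. Put $F(x)=\int K(x-y)\,\zeta(dy)$ for $x>x_0$. If $F(x_0+)$ exists and is non-positive, then $F^+(x)/K(x-x_0)$ is non-decreasing on $(x_0,\infty)$.
\end{lema}

\begin{proof}[Proof of Theorem \ref{T2}]
Here $K$ is completely monotone. The convex--concave shape is preserved under pointwise limits, as one sees by taking a subsequence along which the inflection points converge in $[0,\infty]$. Since $V^S$ is continuous in $S$, it suffices to prove the shape when $S(\lambda+q)\ne\delta$. Write $u=u_S$.

\emph{Step 1: near zero, $u$ has a constant sign and is not constant.} This is clear if $u(0+)=-\infty$. Otherwise \eqref{F} holds, and \eqref{hjb} reads
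\[
\omega u'=SK+K*u-cu-\delta(1-u)^+ .
\]
If $u(0+)=0$, then $\omega u'(0+)=S(\lambda+q)-\delta\ne0$, and the claim follows. If $u(0+)\ne0$, the sign is constant near zero. If $u$ were constant on some $(0,\varepsilon)$, then $SK(x)+u(0+)\int_0^xK(y)\,dy$ would be constant there. By analyticity it would be constant on $(0,\infty)$, which is impossible because $K\ge q$.

\emph{Step 2: increments of $V^S$.} By Step 1, there are arbitrarily small $\eta>0$ such that $u$ has a constant sign on $(0,\eta)$ and $u(\eta)\ne u(0+)$. For such $\eta$ let
\[
f(x)=V^S(x+\eta)-V^S(x),\qquad x\in\R .
\]
This function is bounded and belongs to $\mathcal B\cap C^2(0,\infty)$. Subtracting \eqref{hjb} at $x$ from \eqref{hjb} at $x+\eta$ shows that it satisfies \eqref{lin}. On $(-\infty,0]$, the measure $df$ consists of an atom $S$ at $-\eta$, the density $u(\cdot+\eta)$ on $(-\eta,0)$, and an atom $-S$ at $0$. Set $y_1=0$ if $u>0$ on $(0,\eta)$, and $y_1=-\eta$ otherwise. Then $df\ge0$ on $(-\infty,y_1)$ and $df\le0$ on $(y_1,0]$.

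Since $f'(0+)\ne0$, either $f'$ has no zero in $(0,\infty)$, or it has a first zero $x_0>0$. In the latter case, define $F$ by \eqref{restart}.
\begin{itemize}
\item Suppose $f'>0$ on $(0,x_0)$. Then $F(x_0+)\le0$. Lemma \ref{CM} with $y_2=0$ shows that $F^+/K(\cdot-x_0)$ is non-decreasing.
\item Suppose $f'<0$ on $(0,x_0)$. Then $F(x_0+)\ge0$ and $df\le0$ on $(y_1,x_0)$. By \eqref{ratio}, $F/K(\cdot-y_1)$ is non-decreasing, and hence non-negative. By \eqref{ratio} again, $F/K(\cdot-x_0)$ is non-decreasing.
\end{itemize}
In both cases Lemma \ref{sign}(ii) gives $f'\le0$ on $(x_0,\infty)$. So there are never points $0<x<x'$ with $f'(x)<0<f'(x')$. Letting $\eta\to0$, we find that there are no points $0<x<x'$ with $u'(x)<0<u'(x')$. This proves the shape, with $x_S=\inf\{x>0:u'(x)<0\}$.

\emph{Step 3: the optimal strategy.} Let $S_1<S<S_2$. By the shape of $V^S$ and Propositions \ref{HJB} and \ref{nest}, $N_S$ is a non-empty bounded open interval $(a^*_S,b^*_S)$. If $a^*_S=0$, a threshold strategy would be optimal, contrary to Theorem \ref{T1}(ii). Optimality of $\pi_{a^*_S,b^*_S}$ follows from Proposition \ref{ver}. If $S<S'<S_2$, then $u_S>u_{S'}=1$ at $a^*_{S'}$ and at $b^*_{S'}$. Both points therefore lie in $N_S$, which gives the strict monotonicity.
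\end{proof}

\begin{rem}
The two levels satisfy equations that involve only scale functions. For $a>0$ put
\[
\alpha(a)=\frac{1-V^{S\prime}_0(a)}{\WW'(a)},\qquad
g_a=\big(V^{S\prime}_0+\alpha(a)\WW'-1\big)1_{[a,\infty)},\qquad m_a=g_a-\delta W'*g_a .
\]
Let $(a,b)=(a^*_S,b^*_S)$. By \eqref{rep2} and $u_S(a)=1$, we have $\alpha=\alpha(a)$ and $m+\delta\WW'*m=g_a$ on $(0,b]$. By \eqref{WW}, $m=m_a$ there. Hence
\[
m_a(b)=0,\qquad \alpha(a)=\delta\int_a^be^{-\phi y}m_a(y)\,dy,
\]
and $V^S=V^S_0+\alpha(a)\WW-\delta\,\WW*(m_a1_{(a,b)})$.
\end{rem}

Theorem \ref{T3} is proved in Appendix \ref{A3}.

\section{A numerical example}\label{S4}

\subsection*{Case study}
Let $X_t=26t+\sqrt2B_t-J_t$. Here $B$ is a standard Brownian motion, and $J$ is an independent compound Poisson process with rate $\lambda=4/3$ and exponential jumps of mean $1/3$. Take $q=8/3$ and $\delta=24$. Then
\[
\psi_Y(\theta)-q=\frac{(\theta-1)(\theta+2)(\theta+4)}{\theta+3},\qquad\phi=1,\qquad\kappa=24,\qquad C(x)=\frac{e^{-2x}+e^{-4x}}{2}.
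\]
Thus $c/(\lambda+q)=13/2$ and $S_0=23/3$, so \eqref{gap} holds. Since
\[
\kappa C(x)-8r(x)=1-\big(1-2e^{-2x}\big)^2,
\]
we have $S_2=8$. Theorem \ref{T1} gives $23/3<S_1<8$. For illustration only, a numerical evaluation of \eqref{S1} gives $S_1\approx7.87$.

Condition \eqref{zhu} covers $S<13/2$. By Theorems \ref{T1} and \ref{T2}, a positive threshold is optimal for $0<S\le S_1$, a two-threshold strategy is optimal for $S_1<S<8$, and permanent payment at rate $\delta$ is optimal for $S\ge8$. In the middle range, Proposition \ref{nest} gives $a^*_S<\frac12\log2<b^*_S$.

\section{Conclusion}\label{S5}

For a surplus with a Gaussian part and a log-convex L\'evy tail, we have found all positive terminal values at creeping ruin for which a threshold strategy is optimal. The exceptional values form an interval $(S_1,S_2)$, which is non-empty exactly under \eqref{gap}. On this interval, two thresholds suffice when the L\'evy density is completely monotone. Under log-convexity alone, it is still optimal to withhold dividends exactly on $N_S$, and this set shrinks as $S$ grows, but it can have arbitrarily many components.

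\appendix
\section{Appendix}

\subsection{Proof of Lemma \ref{reg}}\label{A1}

From \eqref{C} we have $0\le C\le1$, $C(0+)=C(0)=1$ and $C(\infty)=0$. The strong Markov property gives $C(x+y)\ge C(x)C(y)$, so $C>0$. Also $\widehat C(\theta)=\omega(\theta-\phi)/(\psi_Y(\theta)-q)$, first for large $\theta$ and then for all $\theta>0$ by analyticity. Letting $\theta\downarrow0$ gives $\int_0^\infty C(y)\,dy=\omega\phi/q$.

Define $k(x)=\omega^{-1}\int_0^\infty e^{-\phi y}K(x+y)\,dy$. This function is non-increasing and $C^1$ on $(0,\infty)$, with $\omega(k'-\phi k)=-K$. It is integrable near zero because $\int_0^1yK(y)\,dy<\infty$. By Fubini's theorem,
\[
\frac{\psi_Y(\theta)-q}{\theta}=\gamma-\delta+\omega\theta-\int_0^\infty\big(e^{-\theta y}K(y)-\Pi(y,1)1_{\{y<1\}}\big)dy .
\]
This vanishes at $\theta=\phi$. Under \eqref{F} we obtain $\omega k(0+)=\widehat K(\phi)=c-\delta+\omega\phi$, while $k(0+)=\infty$ if \eqref{F} fails. Subtracting the value at $\phi$ gives the Wiener--Hopf factorization
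\begin{equation}\label{fact}
\psi_Y(\theta)-q=\omega\theta(\theta-\phi)\big(1+\widehat k(\theta)\big).
\end{equation}
Hence $\theta\widehat C=1/(1+\widehat k)$, that is, $C+k*C=1$. It follows that $r$ agrees a.e.\ with the locally integrable function $k-k*k+k*k*k-\cdots$, where the series converges in an exponentially weighted $L^1$ norm. In particular $r+k*r=k$.

Let $\mathcal L$ be the class of functions that are continuous on $(0,\infty)$ and integrable near zero. It is closed under convolution, and it contains $r$ because $\WW\in C^2(0,\infty)$. Put $j(x)=xk(x)$. Since $k$ is monotone and integrable near zero, $j(0+)=0$ and $j'\in\mathcal L$. Differentiating $\widehat r=\widehat k/(1+\widehat k)$ gives
\[
xr(x)=(j-2r*j+r*r*j)(x).
\]
The right side has derivative $j'-2r*j'+r*r*j'\in\mathcal L$. Thus $r\in C^1(0,\infty)$. As $\WW'$ is convex, $r=\omega(\phi\WW'-\WW'')$ has a limit at zero, possibly infinite. This limit equals
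\[
\lim_{x\downarrow0}\frac{1-C(x)}{x}=\lim_{x\downarrow0}\frac{(k*C)(x)}{x}=k(0+).
\]

Finally, let $f=SC+C*g$. Then $f'=-Sr+g-r*g$ and $(r*g)'=g(0)r+r*g'$, so $f\in C^2(0,\infty)$. Put $\mathcal Hf=f'+f(0)k+k*f'$. The identity $r+k*r=k$ gives $\mathcal Hf=g$. It remains to show that
\[
(\G-q)f-\delta f'=\omega\big((\mathcal Hf)'-\phi\mathcal Hf\big)
\]
at a given $x>0$. Write $f=f_1+f_2$, where $f_1$ is $C^2$ with compact support in $(0,\infty)$ and $f_2$ vanishes near $x$. For $f_1$, both sides are continuous and have the same Laplace transform, by \eqref{fact}. For $f_2$, both sides equal $-\int_{[0,x)}K(x-y)\,df_2(y)$ at $x$, by \eqref{G1} and $\omega(k'-\phi k)=-K$. \qed

\subsection{Proof of Lemma \ref{CM}}\label{A2}

We use an elementary fact. Given real numbers $\mu_0<\mu_1<\mu_2$ and $v_1\le v_2$, there are $a_0,a_2>0$ such that
\begin{equation}\label{three}
a_0e^{\mu_0v}-e^{\mu_1v}+a_2e^{\mu_2v}\quad\text{is $\le0$ on $[v_1,v_2]$ and $\ge0$ outside $(v_1,v_2)$}.
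\end{equation}
To see this, divide by $e^{\mu_0v}$ and put $w=e^{(\mu_2-\mu_0)v}$. Then take for $a_0+a_2w$ the appropriate chord or tangent of the concave function $w^{(\mu_1-\mu_0)/(\mu_2-\mu_0)}$.

By translation, assume $x_0=0$. We may also assume $F(0+)<0$: otherwise subtract a point mass $\varepsilon$ at $y_2$ from $\zeta$, and let $\varepsilon\downarrow0$ at the end. By Bernstein's theorem, $K(t)=\int_{[0,\infty)}e^{-tz}\nu(dz)$ for a measure $\nu$. For bounded $g$ write $\langle g\rangle_t=\int e^{-tz}g(z)\,\nu(dz)$. Then
\[
F(t)=\langle P\rangle_t,\qquad P(z)=\int e^{zy}\zeta(dy),\qquad P(\infty)=0.
\]
Fix $0<t_1<t_2$ with $R:=F(t_1)/K(t_1)>0$, so that $\langle P-R\rangle_{t_1}=0$. We must prove that $\langle P-R\rangle_{t_2}\ge0$. Choose $t_0\in(0,t_1)$ with $\langle P\rangle_{t_0}<0$.

\emph{The shape of $P$.} We have $-P'(z)=\int e^{zy}|y|\,\zeta(dy)$. Integrate \eqref{three}, with $[v_1,v_2]=[y_1,y_2]$, against $|y|\,\zeta(dy)$. This gives $P'(\mu_1)\ge a_0P'(\mu_0)+a_2P'(\mu_2)$. Hence $\{P'>0\}$ is an interval.

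Since $\langle P\rangle_{t_0}<0$, the point $z_2=\sup\{z\ge0:P(z)<0\}$ lies in $(0,\infty]$. The function $P^+$ is non-increasing on $[0,z_2)$. Otherwise $P$ would increase to a positive value, later decrease to a negative value, and later increase again towards $P(\infty)=0$; then $\{P'>0\}$ would not be an interval. Consequently there is $z_1\in[0,z_2)$ such that
\[
P\ge R\ \text{ on }[0,z_1),\qquad P\le R\ \text{ on }[z_1,z_2),\qquad P\ge0\ \text{ on }[z_2,\infty).
\]

\emph{The case $z_2=\infty$.} The product $\big(e^{-(t_2-t_1)z}-e^{-(t_2-t_1)z_1}\big)(P(z)-R)$ is non-negative. Applying $\langle\cdot\rangle_{t_1}$ gives $\langle P-R\rangle_{t_2}\ge0$.

\emph{The case $z_2<\infty$.} Write $P-R=P_1-P_2$, where
\[
P_1=P-R1_{[0,z_2)},\qquad P_2=R1_{[z_2,\infty)}.
\]
Then $P_1\le0$ on $[z_1,z_2)$ and $P_1\ge0$ elsewhere. By \eqref{three}, there are $a,a'>0$ such that $ae^{-t_2z}-e^{-t_1z}+a'e^{-t_0z}$ vanishes at $z_2$ and has a non-negative product with $P_1(z)$ for all $z\ge0$. Since $\langle P_1\rangle_{t_0}\le\langle P\rangle_{t_0}<0$, we get
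\[
a\langle P_1\rangle_{t_2}\ge\langle P_1\rangle_{t_1}-a'\langle P_1\rangle_{t_0}\ge\langle P_1\rangle_{t_1}=\langle P_2\rangle_{t_1}.
\]
The vanishing at $z_2$ gives $ae^{-t_2z}\le e^{-t_1z}$ at $z=z_2$, and hence for all $z\ge z_2$. So $\langle P_2\rangle_{t_1}\ge a\langle P_2\rangle_{t_2}$. Therefore $\langle P_1-P_2\rangle_{t_2}\ge0$. \qed

\subsection{Proof of Theorem \ref{T3}}\label{A3}

We prescribe $C'+2C$ so that it attains its maximum at infinitely many isolated points, and then recover the L\'evy process. All $O$ and $o$ terms refer to $\varepsilon\downarrow0$.

\emph{Step 1: the prescribed function.} For small $\varepsilon>0$ let
\[
w(x)=\frac{(1-\varepsilon)(3-\varepsilon)e^{-\varepsilon x}-8e^{-5x}}{5-\varepsilon},
\qquad\text{so that}\qquad
1+\widehat w(\theta)=\frac{(\theta+1)(\theta+3)}{(\theta+\varepsilon)(\theta+5)}.
\]
The maximum $M>0$ of $w$ is attained only at the point $x_\varepsilon$ given by
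\[
e^{(5-\varepsilon)x_\varepsilon}=\frac{40}{\varepsilon(1-\varepsilon)(3-\varepsilon)}.
\]
Thus $x_\varepsilon\to\infty$, $e^{-5x_\varepsilon}=O(\varepsilon)$ and $\varepsilon e^{4x_\varepsilon}\to0$. On $[x_\varepsilon-1,x_\varepsilon+1]$, the function $M-w$ and each of its derivatives are $O(\varepsilon)$.

Let $Z=\{0\}\cup\{1/i:i=2,3,\dots\}$. Fix a smooth $\chi:\R\to[0,1]$, supported in $(-1,1)$, with $\{\chi=1\}=Z$. Such a function exists because every closed set is the zero set of a non-negative smooth function. Put
\[
\xi(x)=\chi(x-x_\varepsilon)\big(M-w(x)\big).
\]
Then $w+\xi\le M$, with equality exactly on $x_\varepsilon+Z$. The function $\widehat\xi$ is entire. For every fixed $N$, integration by parts gives
\begin{equation}\label{small}
\sup_{\operatorname{Re}\theta\ge-4}(1+|\theta|)^N|\widehat\xi(\theta)|=O(\varepsilon e^{4x_\varepsilon})=o(1).
\end{equation}

\emph{Step 2: the L\'evy density.} Define
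\[
\Psi(\theta)=\frac{(\theta-1)(\theta+2)}{1+\widehat w(\theta)+\widehat\xi(\theta)}
=\frac{(\theta-1)(\theta+2)(\theta+\varepsilon)(\theta+5)}{(\theta+1)(\theta+3)+(\theta+\varepsilon)(\theta+5)\widehat\xi(\theta)}.
\]
Let $\Psi_0$ be the same expression with $\xi=0$. For some real $c_0,c_1$,
\[
\Psi_0(\theta)=\theta^2+c_1\theta+c_0+\frac{4(1-\varepsilon)}{\theta+1}+\frac{4(3-\varepsilon)}{\theta+3}.
\]
By \eqref{small} and Rouch\'e's theorem, for small $\varepsilon$ the function $\Psi$ has exactly two poles $-z_1,-z_2$ in $\{\operatorname{Re}\theta\ge-4\}$. They are simple, and they are real by conjugate symmetry. We have $z_1\to1$ and $z_2\to3$, and the residues satisfy $B_1\to4$ and $B_2\to12$. In this half-plane, outside the discs of radius $1/2$ about $-1$ and $-3$, \eqref{small} gives $|\Psi-\Psi_0|\le o(1)(1+|\theta|)^{-N}$ for every fixed $N$. Set
\[
\rho(x)=B_1e^{-z_1x}+B_2e^{-z_2x}+E(x),\qquad
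E(x)=\frac1{2\pi\mathrm i}\int_{-4-\mathrm i\infty}^{-4+\mathrm i\infty}e^{vx}(\Psi-\Psi_0)(v)\,dv .
\]
The function $E$ is real and smooth. For each fixed $j$, $|E^{(j)}(x)|\le o(1)e^{-4x}$ uniformly in $x\ge0$.

For $0\le j\le n$ let $g=(-1)^j\rho^{(j)}$. Uniformly in $x\ge0$, we have $g(x)\ge(B_1z_1^j-o(1))e^{-z_1x}$ and
\[
g(x)g''(x)-g'(x)^2=B_1B_2(z_1z_2)^j(z_2-z_1)^2e^{-(z_1+z_2)x}+o(1)e^{-(z_1+4)x}.
\]
Since $z_2<4$, we can fix $\varepsilon$ so small that all these $g$ are positive and log-convex. This gives (i).

\emph{Step 3: the process.} For $\theta\ge0$, apply Fubini's theorem and close the contour to the right. This gives
\[
\widehat E(\theta)=\Psi(\theta)-\Psi_0(\theta)-\frac{B_1}{\theta+z_1}-\frac{B_2}{\theta+z_2}+\frac{4(1-\varepsilon)}{\theta+1}+\frac{4(3-\varepsilon)}{\theta+3}.
\]
Hence $\Psi(\theta)=\theta^2+c_1\theta+c_0+\widehat\rho(\theta)$. Put
\[
q=-\Psi(0)=\frac{10\varepsilon}{3+5\varepsilon\widehat\xi(0)}>0.
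\]
Let $Y$ have $\sigma^2=2$, drift $c_1$ and L\'evy density $\rho$. Then $\psi_Y-q=\Psi$ and $\phi=1$. Set $\delta=2/M$ and $X_t=Y_t+\delta t$. Assumption \eqref{A} holds and $\kappa=2/M$. From $\widehat C=(\theta-1)/\Psi=(1+\widehat w+\widehat\xi)/(\theta+2)$ we obtain $C'+2C=w+\xi$. Therefore
\[
\kappa C-\frac rM=\frac{w+\xi}{M}\le1,
\]
with equality exactly on $x_\varepsilon+Z$. It follows that $S_2=1/M$ and, by Theorem \ref{T1}(iii), that $u_{S_2}=(w+\xi)/M$.

\emph{Step 4: counting sign changes.} Let $y_i=x_\varepsilon+1/i$ for $i\ge2$. By Proposition \ref{nest}, $u_S(y_i)>1$ for all $i$ and all $0<S<S_2$. On the other hand,
\[
V^{S_2}(y_i)-V^{S_2}(y_{i+1})<y_i-y_{i+1}.
\]
Since $|V^S-V^{S_2}|\le S_2-S$, any finite number of these inequalities remain true for $V^S$ when $S$ is close enough to $S_2$. Each of the corresponding intervals $(y_{i+1},y_i)$ then contains a point where $u_S<1$. This proves (ii). \qed

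\end{document}
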